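# A direct proof for discrete-time risk-aware optimal switching with non-adapted costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martyr, Moriarty and Perninge showed that the value of a risk-aware switching problem, with finitely many modes and costs dominated by a summable deterministic sequence, gives the unique uniformly vanishing solution of a system of reflected backward stochastic difference equations. We give a short proof of this result and of the accompanying verification theorem, under the same hypotheses. A single inequality for the regret of a greedy strategy yields both its optimality and the dynamic programming equations, directly on the infinite horizon. The finite-horizon theorems follow as a special case.

**Key words:** optimal switching, infinite horizon, conditional risk mappings, reflected backward stochastic difference equations.

**MSC2020 Classification:** 60G40, 90C39, 93E20.

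## 1 Introduction

### 1.1 Optimal switching problems

In a switching problem a controller selects, at each date $t$, a mode $\xi_t$ from a finite set $\mathcal I=\{1,\dots,m\}$. She pays for running that mode and for any change of mode. In the model of Martyr, Moriarty and Perninge [9] she need not observe these payments. She evaluates them by nesting conditional risk mappings, which need not be linear, convex or continuous under monotone limits.

The main result of [9] concerns the infinite horizon, with costs dominated by a summable deterministic sequence. It has two parts. First, the value process $V$ obeys dynamic programming equations, and a strategy attaining the minima in those equations is optimal [9, Theorem 3.5 and Corollary 3.6]. Second, an associated system of reflected backward stochastic difference equations (RBSΔEs) has exactly one solution $(Y,M,A)$ for which $Y_t\to0$ uniformly, and $Y=V$ [9, Theorem 3.9]. This note gives a simpler proof of both parts.

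### 1.2 Setup and related work

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with an arbitrary filtration $\mathbb G=\{\mathcal G_t\}_{t\ge0}$. The running costs $g_i(t)$ and switching costs $c_{i,j}(t)$ are essentially bounded and $\mathcal F$-measurable, and may have either sign. As in [9] we normalise $c_{i,i}(t)=0$ and write
$$\tilde g_{i,j}(t):=g_j(t)+c_{i,j}(t).$$

The proof in [9], which is the only one we know of in this generality, proceeds in layers. The finite-horizon problem is solved by backward induction. Uniqueness for its RBSΔEs is obtained by assembling a strategy from successive stopping times and measurable selections. The infinite-horizon value is then identified as a monotone limit of truncated values, and the finite-horizon theorems are applied again with modified terminal costs.

Related infinite-horizon problems are commonly treated in one of three ways:

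- A fixed point of the Bellman operator is constructed and then identified with the value. This method goes back to Blackwell [3] and Denardo [5]. See [8] for a concise account and [2] for recursive risk measures.
- Finite-horizon values are shown to converge, as in [9, 12].
- The value is approached along an optimising sequence of controls, as in the recent work [7] on nonlinear optimal stopping. This uses a monotone continuity property which can fail here (Section 3).

We need none of these constructions. We start from the easy half of the dynamic programming equation and follow a strategy which is greedy for $V$ itself. The norm of its regret is non-decreasing in time and tends to zero, so the regret vanishes. This proves optimality and the other half of the equation together. The RBSΔEs are then shown to be the same equations in a different notation, so they require no separate existence or uniqueness argument. No stopping times are used, and the only limit of random variables needed is the one that defines the cost of a strategy.

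The ingredients have precedents. Following the minimiser in a one-sided Bellman inequality is a familiar device for Markov decision problems with non-negative costs; see [10, 11]. Pushing a loss into the distant future, where it must be small, is the idea behind the one-stage deviation principle [6, Section 4.2]. An, Cohen and Ji [1, Proposition 2.17] reduce a scalar, finite-state RBSΔE to a one-step recursion. The formulas (10) below, the use of a tail bound for uniqueness, and the elementary facts in the appendix all appear in [9], and are reproved here. Our contribution is to combine these ideas into a direct proof for signed, non-adapted costs and general risk mappings.

Section 2 contains the infinite-horizon results, followed by their finite-horizon versions. Section 3 gives an example showing the role of uniform estimates. Two short lemmas on risk mappings are proved in Appendix A.

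## 2 Infinite-horizon risk-aware optimal switching under general filtration

Relations between random variables hold almost surely, and relations between vectors hold componentwise. We use the following notation.

- $L^\infty_{\mathcal H}$ is the space of essentially bounded $\mathcal H$-measurable random variables, with essential supremum norm $\|\cdot\|$. For a vector $y=(y^i)_{i\in\mathcal I}$ we put $\|y\|:=\max_i\|y^i\|$.
- $\mathcal L^\infty_{\mathbb G}$ is the space of adapted $\mathbb R^m$-valued processes $Y$ with $\|Y_t\|<\infty$ for each $t$, and $\mathcal L^{\infty,d}_{\mathbb G}$ is the subspace on which $\|Y_t\|\to0$. Increments are written $\Delta Y_{t+1}:=Y_{t+1}-Y_t$.
- $\rho_t:L^\infty_{\mathcal F}\to L^\infty_{\mathcal G_t}$, $t\ge0$, are *conditional risk mappings*. That is, $\rho_t$ is monotone, $\rho_t(0)=0$, and $\rho_t(X+Z)=\rho_t(X)+Z$ for $Z\in L^\infty_{\mathcal G_t}$ (translation invariance).
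- The aggregated mappings are $\rho_{t,t}:=\rho_t$ and, for $t<r$,
$$\rho_{t,r}(W_t,\dots,W_r):=\rho_t\big(W_t+\rho_{t+1,r}(W_{t+1},\dots,W_r)\big).$$
- $\mathcal U^i_t$ is the set of $\mathcal I$-valued sequences $\xi=(\xi_s)_{s\ge t-1}$ with $\xi_{t-1}=i$ and with $\xi_s$ being $\mathcal G_s$-measurable for $s\ge t$. We abbreviate $g^\xi_s:=\tilde g_{\xi_{s-1},\xi_s}(s)$.

The cost of $\xi\in\mathcal U_t^i$ from time $s\ge t$ onwards, and the value process, are
$$J_s(\xi):=\limsup_{r\to\infty}\rho_{s,r}(g^\xi_s,\dots,g^\xi_r),\qquad V^i_t:=\operatorname*{ess\,inf}_{\xi\in\mathcal U^i_t}J_t(\xi).\tag{1}$$
The following hypothesis is equivalent to [9, Assumption 3.3].

**Assumption 2.1.** There are constants $k_t$ with $\sum_t k_t<\infty$ such that $|\tilde g_{i,j}(t)|\le k_t$ for all $i,j,t$.

Put $K_t:=\sum_{s\ge t}k_s$, so that $K_t\to0$. By Lemma A.1, each $\rho_t$ is *nonexpansive* for $\|\cdot\|$. It is also *local*: if $X=X'$ on an event in $\mathcal G_t$, then $\rho_t(X)=\rho_t(X')$ on that event. By Lemma A.2,
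$$\|J_s(\xi)\|\le K_s,\qquad J_s(\xi)=\rho_s\big(g^\xi_s+J_{s+1}(\xi)\big).\tag{2}$$
In particular $\|V_t\|\le K_t$, and so $V\in\mathcal L^{\infty,d}_{\mathbb G}$.

### 2.1 Dynamic programming equations

For $y\in(L^\infty_{\mathcal G_{t+1}})^m$ define
$$(B_ty)^i:=\min_{j\in\mathcal I}\rho_t\big(\tilde g_{i,j}(t)+y^j\big).$$
The dynamic programming equations are
$$Y_t=B_tY_{t+1},\qquad t\ge0.\tag{3}$$

Let $\xi\in\mathcal U^i_t$ and $s\ge t$. By locality, $\rho_s(g^\xi_s+V^{\xi_s}_{s+1})$ equals $\rho_s(\tilde g_{j,l}(s)+V^l_{s+1})$ on $\{\xi_{s-1}=j,\ \xi_s=l\}$. Hence
$$\rho_s\big(g^\xi_s+V^{\xi_s}_{s+1}\big)\ge(B_sV_{s+1})^{\xi_{s-1}},\tag{4}$$
with equality exactly when $\xi_s$ attains the minimum defining the right-hand side. Call $\xi$ *greedy* if equality holds for every $s\ge t$. Choosing the smallest minimiser at each step gives a greedy strategy in every $\mathcal U^i_t$.

**Theorem 2.2.** *Under Assumption 2.1, every greedy $\xi\in\mathcal U^i_t$ is optimal, that is, $J_t(\xi)=V^i_t$. The process $V$ is the unique solution of (3) in $\mathcal L^{\infty,d}_{\mathbb G}$. Moreover, for $t\le r$ and $y\in(L^\infty_{\mathcal G_{r+1}})^m$,*
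$$\|B_t\cdots B_r\,y-V_t\|\le\|y\|+K_{r+1}.\tag{5}$$

*Proof.* For $\xi\in\mathcal U^i_t$ and $s\ge t$, define the *regret*
$$R_s:=J_s(\xi)-V_s^{\xi_{s-1}}.$$
It is non-negative. Indeed, $\xi':=(j,\xi_s,\xi_{s+1},\dots)$ lies in $\mathcal U^j_s$ and has $J_{s+1}(\xi')=J_{s+1}(\xi)$. So (2) and locality give $J_s(\xi)=J_s(\xi')\ge V^j_s$ on $\{\xi_{s-1}=j\}$.

By (2), monotonicity and (4),
$$J_s(\xi)=\rho_s\big(g^\xi_s+V^{\xi_s}_{s+1}+R_{s+1}\big)\ge\rho_s\big(g^\xi_s+V^{\xi_s}_{s+1}\big)\ge(B_sV_{s+1})^{\xi_{s-1}}.\tag{6}$$
Setting $s=t$ and taking the essential infimum over $\xi$ shows that $V_t\ge B_tV_{t+1}$ for every $t$.

Now let $\xi$ be greedy. For $s\ge t$, the inequality just obtained and nonexpansiveness give
$$\begin{aligned}0\le R_s&\le J_s(\xi)-(B_sV_{s+1})^{\xi_{s-1}}\\&=\rho_s\big(g^\xi_s+V^{\xi_s}_{s+1}+R_{s+1}\big)-\rho_s\big(g^\xi_s+V^{\xi_s}_{s+1}\big)\le\|R_{s+1}\|.\end{aligned}\tag{7}$$
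Thus $\|R_s\|$ is non-decreasing in $s$. Since $\|R_s\|\le2K_s\to0$, it is identically zero, and equality holds throughout (7). At $s=t$ this says
$$J_t(\xi)=V^i_t=(B_tV_{t+1})^i.$$
So $\xi$ is optimal and $V$ solves (3).

Finally, each $B_t$ is nonexpansive, because its components are minima of nonexpansive maps. Since $V_t=B_t\cdots B_rV_{r+1}$, the left-hand side of (5) is at most $\|y-V_{r+1}\|$, which proves (5). If $Y\in\mathcal L^{\infty,d}_{\mathbb G}$ solves (3), then (5) with $y=Y_{r+1}$ gives $\|Y_t-V_t\|\le\|Y_{r+1}\|+K_{r+1}\to0$. ∎

The remaining assertions of [9, Theorem 3.5 and Corollary 3.6] are immediate consequences. The truncated values used there are $\hat V_{t,r}:=B_t\cdots B_r\,y$, where $y^j:=J_{r+1}(j,j,\dots)$ is the cost of staying in mode $j$ after time $r$.

**Corollary 2.3.** *Under Assumption 2.1, for $t\le r$ we have $\|\hat V_{t,r}-V_t\|\le2K_{r+1}$ and*
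$$V^i_t=\operatorname*{ess\,inf}_{\xi\in\mathcal U^i_t}\rho_{t,r}\big(g^\xi_t,\dots,g^\xi_{r-1},\,g^\xi_r+V^{\xi_r}_{r+1}\big).$$

*Proof.* The bound follows from (2) and (5). By (3) and (4), $V_s^{\xi_{s-1}}\le\rho_s(g^\xi_s+V^{\xi_s}_{s+1})$, with equality for greedy $\xi$. Apply this successively for $s=t,\dots,r$. ∎

### 2.2 Relation to systems of RBSΔEs

A process $M\in\mathcal L^\infty_{\mathbb G}$ is a *$\rho$-martingale* if $M^i_t=\rho_{t,r}(0,\dots,0,M^i_r)$ for all $i$ and $t\le r$. By nesting and translation invariance, this is equivalent to $\rho_t(\Delta M^i_{t+1})=0$ for all $i$ and $t$.

Given $Y\in\mathcal L^\infty_{\mathbb G}$, write the costs of continuing and of switching as
$$C^i_t:=\rho_t\big(g_i(t)+Y^i_{t+1}\big),\qquad S^i_t:=\min_{j\ne i}\rho_t\big(\tilde g_{i,j}(t)+Y^j_{t+1}\big).$$
Then $(B_tY_{t+1})^i=C^i_t\wedge S^i_t$. If $m=1$ we use the conventions $\min\emptyset=\infty$ and $\pm\infty\cdot0=0$.

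**Definition 2.4** ([9, Definition 3.7]). A *solution of the system of RBSΔEs* is a triple $(Y,M,A)\in\mathcal L^{\infty,d}_{\mathbb G}\times(\mathcal L^\infty_{\mathbb G})^2$ in which $M$ is a $\rho$-martingale, $A$ is predictable and non-decreasing, $M_0=A_0=0$, and for all $i$ and $t\le r$,
$$\begin{cases}Y^i_t=Y^i_r+\sum_{s=t}^{r-1}\rho_s\big(g_i(s)+\Delta M^i_{s+1}\big)-(M^i_r-M^i_t)-(A^i_r-A^i_t),\\[2pt] Y^i_t\le S^i_t,\\[2pt] \sum_{s\ge0}(Y^i_s-S^i_s)\,\Delta A^i_{s+1}=0.\end{cases}\tag{8}$$

**Theorem 2.5.** *Under Assumption 2.1, the system (8) has exactly one solution $(Y,M,A)$, up to indistinguishability, and $Y=V$.*

*Proof.* By telescoping, the first line of (8) is equivalent to the one-step equations
$$Y^i_t+\Delta A^i_{t+1}=D^i_t+\rho_t\big(g_i(t)+\Delta M^i_{t+1}\big),\qquad D^i_t:=Y^i_{t+1}-\Delta M^i_{t+1}.\tag{9}$$
For a solution, $D^i_t$ is $\mathcal G_t$-measurable, since every other term of the equation is. Translation invariance then shows that $\rho_t(Y^i_{t+1})=D^i_t+\rho_t(\Delta M^i_{t+1})=D^i_t$, and that the right-hand side of (9) equals $C^i_t$. Therefore
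$$\Delta M^i_{t+1}=Y^i_{t+1}-\rho_t(Y^i_{t+1}),\qquad\Delta A^i_{t+1}=C^i_t-Y^i_t.\tag{10}$$
Conversely, for any $Y\in\mathcal L^\infty_{\mathbb G}$, the formulas (10) with $M_0=A_0=0$ define a $\rho$-martingale $M$ and a predictable process $A$ in $\mathcal L^\infty_{\mathbb G}$. They satisfy (9), again by translation invariance.

With $M$ and $A$ eliminated, three requirements remain: that $A$ is non-decreasing, and the last two lines of (8). They read
$$Y^i_t\le C^i_t,\qquad Y^i_t\le S^i_t,\qquad\sum_{s\ge0}(S^i_s-Y^i_s)(C^i_s-Y^i_s)=0.$$
Given the two inequalities, each summand is non-negative, so the sum vanishes exactly when every summand does. The three requirements therefore say that $Y^i_t=C^i_t\wedge S^i_t$ for all $i$ and $t$, which is (3). By Theorem 2.2, the only solution of (3) in $\mathcal L^{\infty,d}_{\mathbb G}$ is $V$. ∎

We can also describe optimal strategies in terms of this solution. The mappings $\rho_t$ are *strongly sensitive* if $X\le X'$ and $\rho_t(X)=\rho_t(X')$ together imply $X=X'$.

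**Corollary 2.6.** *Under Assumption 2.1, a strategy $\xi\in\mathcal U^i_t$ is optimal if, for all $s\ge t$ and $j\in\mathcal I$,*
$$\begin{cases}\Delta A^j_{s+1}=0&\text{on }\{\xi_{s-1}=\xi_s=j\},\\ V^j_s=\rho_s\big(\tilde g_{j,l}(s)+V^l_{s+1}\big)&\text{on }\{\xi_{s-1}=j,\ \xi_s=l\},\text{ for each }l\ne j.\end{cases}\tag{11}$$
*If the $\rho_t$ are strongly sensitive, then (11) is also necessary.*

*Proof.* By (3) and (10), condition (11) says that $\xi$ is greedy, so it is sufficient. For necessity, suppose that $R_s=0$. The two ends of (6) then agree, so both inequalities there are equalities. The second says that $\xi_s$ is a greedy choice. The first gives $R_{s+1}=0$ by strong sensitivity. An optimal strategy has $R_t=0$, and induction completes the proof. ∎

### 2.3 The special case of a finite horizon

Suppose now that the data are given only for $t\le T<\infty$, and that the cost of a strategy is $\rho_{t,T}(g^\xi_t,\dots,g^\xi_T)$. The finite-horizon system [9, Definition 2.4] is (8) for processes indexed by $0,\dots,T$, with three changes:

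- In the first line, $r=T$ and the term $Y^i_r$ is replaced by $(B_T0)^i$.
- In the second line, $Y_{T+1}:=0$.
- In the third line, the sum is over $s<T$.

The next statement recovers [9, Theorems 2.3 and 2.6].

**Corollary 2.7.** *For a finite horizon $T$ and essentially bounded costs, $V_t=B_t\cdots B_T0$, and greedy strategies (with $V_{T+1}:=0$) are optimal. The finite-horizon system has exactly one solution, and $Y=V$.*

*Proof.* For $t>T$ put $\mathcal G_t:=\mathcal G_T$, $\rho_t:=\rho_T$ and $\tilde g_{i,j}(t):=0$. Then Assumption 2.1 holds, $J_t(\xi)$ is the finite-horizon cost for $t\le T$, and $V_{T+1}=0$. Theorem 2.2 gives the first assertion.

At $t=T$ the first line of the system says that $Y_T=B_T0$, which implies the second line at $T$. For $t<T$, the one-step calculation in the proof of Theorem 2.5 reduces the remaining conditions to (10) and $Y_t=B_tY_{t+1}$. ∎

**Remark 2.8.** The same extension gives Corollary 2.6 on a finite horizon. The condition printed in [9, Corollary 2.7] differs by one increment: it also asks that $\Delta A^l_{s+1}=0$ when mode $l$ is entered at a time $s<T$. With signed switching costs this extra requirement is not necessary for optimality. Take $\Omega$ to be a single point, $m=2$ and $T=1$, with all costs zero except $c_{1,2}(0)=c_{2,1}(0)=-1$. Then $(\xi_{-1},\xi_0,\xi_1)=(1,2,2)$ is optimal, but $\Delta A^2_1=1$.

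## 3 Example: Worst-case risk

Let $\Omega=\{1,2,\dots\}$ with $\mathbb P(\{n\})=2^{-n}$, and let $\mathcal G_t$ be generated by $\{1\},\dots,\{t\}$. Define conditional risk mappings by
$$\rho_t(X)(n):=\begin{cases}X(n),&n\le t,\\ \sup_{n'>t}X(n'),&n>t.\end{cases}$$
The variables $Z_t:=\mathbf 1_{\{t+1,t+2,\dots\}}$ decrease pointwise to $0$, yet $\rho_0(Z_t)=1$ for all $t$. So a risk mapping need not commute with an essential infimum, even along a decreasing sequence. Inequality (7) avoids this interchange.

The example also shows that uniform decay in Definition 2.4 cannot be relaxed to bounded almost sure convergence. Let all costs be zero, so that $V=0$. Since $\rho_t(Z_{t+1})=Z_t$, the triple $Y^i=Z$, $M^i=Z-1$, $A^i=0$ meets every requirement of that definition except $\|Y_t\|\to0$.

## Appendix A: Properties of conditional risk mappings

Both lemmas are known; see [4] and [9, Appendix A].

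**Lemma A.1.** *For $X,X'\in L^\infty_{\mathcal F}$ we have $\|\rho_t(X)-\rho_t(X')\|\le\|X-X'\|$. If $X=X'$ on $E\in\mathcal G_t$, then $\rho_t(X)=\rho_t(X')$ on $E$.*

*Proof.* If $|X-X'|\le Z$ with $Z\in L^\infty_{\mathcal G_t}$, then monotonicity and translation invariance give $|\rho_t(X)-\rho_t(X')|\le Z$. Take $Z=\|X-X'\|$ for the first claim and $Z=\|X-X'\|\mathbf 1_{E^c}$ for the second. ∎

**Lemma A.2.** *Under Assumption 2.1, for $\xi\in\mathcal U^i_t$ and $s\ge t$, the upper limit in (1) is a limit in $L^\infty_{\mathcal G_s}$, and (2) holds.*

*Proof.* Put $J_{s,r}:=\rho_{s,r}(g^\xi_s,\dots,g^\xi_r)$ and $J_{s,s-1}:=0$. Then $J_{s,r}=\rho_s(g^\xi_s+J_{s+1,r})$ for $r\ge s$. Repeated use of nonexpansiveness gives
$$\|J_{s,r}-J_{s,r-1}\|\le\|J_{r,r}-J_{r,r-1}\|=\|\rho_r(g^\xi_r)\|\le k_r.$$
Summing over $r\ge s$ shows that $J_{s,r}$ converges in norm, with a limit of norm at most $K_s$. Since $\rho_s$ is nonexpansive, we may let $r\to\infty$ in the recursion. ∎
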